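# The price of hubs: an asymptotically sharp entropy–divergence frontier for undirected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A communication network is efficient if its random walk has high entropy and diverges little from human expectations. Simulations suggest that hierarchical organization achieves both, but the best possible trade-off has not been known. Here we determine it asymptotically for undirected networks, using the model of Lynn, Papadopoulos, Kahn and Bassett, in which memory decays exponentially with inaccuracy $\eta$. For every unweighted network with $E$ edges and core number $\kappa$, we bound the KL divergence from below by an explicit function of the entropy, up to an error $6/\ln(\sqrt{2E}/\kappa)$. Connected networks attain the bound in the limit $1\ll\kappa\ll\sqrt E$. The frontier has three phases. For $\eta\le0.359$, it is attained by hierarchical networks, whose hubs link all modules. For $\eta\ge0.475$, which includes the measured human average of $0.80$, it is a straight line, and networks that approach it must keep hubs apart from modules. We also determine the frontier for weighted networks with subpolynomial core number. It is attained by core–periphery networks with no links inside the periphery.

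---

A sequence of words or notes can be modeled as a random walk on a network with transition matrix $P$. Lynn *et al.* [1] describe a person's expectations about such a sequence by

$$\hat P=(1-\eta)P(I-\eta P)^{-1},\qquad 0<\eta<1,$$

a form of the successor representation [2]. The information that the person perceives is the entropy $S$ of the walk plus the divergence $D=D_{\rm KL}(P\|\hat P)$. Real networks have higher $S$ and lower $D$ than random ones. After comparing several generative models, the authors concluded that this combination requires hierarchical organization, with hubs supplying entropy and modules reducing divergence. Later studies extended the analysis to music [3,4] and numerically optimized how a given network is presented [5].

Such comparisons do not reveal how efficient a network can be. Consider the complete bipartite network with parts of sizes 8 and 11,226. It has as many nodes as the Shakespeare network of ref. 1, fewer edges, and no triangles. At $\eta=0.8$ it has $S=8.23$ bits and $D=0.85$ bits, against $6.15$ and $1.74$ bits for Shakespeare. We therefore ask for the least divergence compatible with a given entropy, and for the networks that achieve it. Logarithms are natural unless bits are specified.

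## Entropy beyond the core has a sharp price

An unweighted network can produce entropy through density or through hubs. Density is almost free, since a clique of degree $k$ has $S=\ln k$ and $D=\ln(1+\eta/k)$. We account for it with the *core number* $\kappa$, the largest minimum degree of any subgraph. Entropy never exceeds $\ln\sqrt{2E}$, so we define

$$\Lambda=\ln\frac{\sqrt{2E}}{\kappa},\qquad \sigma=\max\Big\{0,\ \frac{S-\ln\kappa}{\Lambda}\Big\}\in[0,1].$$

Thus $\sigma$ is the fraction of the entropy available beyond the core that the network realizes.

Hubs have a cost, because a walk that passes through one loses track of where it began. The simplest example is a *windmill*: many equal cliques, with every clique node joined to the same set of mutually non-adjacent hubs. This is a two-level hierarchy in the sense of ref. 6. If a fraction $\theta$ of each clique node's neighbors are hubs, then a large windmill has $\sigma\to2\theta/(1+\theta)$ and $D\to\Phi(\sigma)$, where

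$$\Phi(\sigma)=\frac{c(\theta)}{1+\theta},\qquad c(\theta)=2\theta\ln(1+\eta\theta)+(1-\theta)\ln(1+\nu\theta),\qquad \nu=\frac{\eta}{1-\eta}.$$

Let $F$ be the greatest convex function on $[0,1]$ that does not exceed $\Phi$.

**Theorem 1.** *Let $0<\eta<1$.*

*(a) Every unweighted undirected network satisfies*
$$D\ \ge\ F(\sigma)-\frac6\Lambda .$$

*(b) Let $\sigma_0\in[0,1]$, and let integers $k\to\infty$ and $M$ satisfy $M/k^2\to\infty$. There are connected unweighted networks with $\kappa\in\{k,k+1\}$ and $E=(1+o(1))M$ for which $\sigma\to\sigma_0$ and $D\to F(\sigma_0)$.*

Part (a) assumes nothing about degrees, symmetry or community structure, and its error does not depend on $\eta$.

## Inaccurate observers favor hubs that are segregated from modules

The shape of $F$ changes at two values of the inaccuracy. The first is $\eta_1=(7-\sqrt{17})/8\approx0.360$. The second, $\eta_2\approx0.475$, is the positive root of $2\eta/(1+\eta)=-\ln(1-\eta)$.

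**Theorem 2.** *The ratio $c(\theta)/\theta$, extended continuously to $\theta=0$, has a unique minimizer $\theta_*\in[0,1]$. Put $\sigma_*=2\theta_*/(1+\theta_*)$.*

*(a) $F$ is linear on $[0,\sigma_*]$ and equals $\Phi$ on $[\sigma_*,1]$. Moreover, $\theta_*=0$ exactly when $\eta\le\eta_1$, and $\theta_*=1$ exactly when $\eta\ge\eta_2$.*

*(b) Consider unweighted undirected networks with $\Lambda\to\infty$, $\sigma\to\sigma_0>0$ and $D\to F(\sigma_0)$. Call a node a hub if its degree exceeds $\sqrt{2E}$. Draw a non-hub $i$ with probability proportional to its degree, and let $\theta_i$ be the fraction of its neighbors that are hubs. If $\sigma_0>\sigma_*$, then $\theta_i\to\sigma_0/(2-\sigma_0)$ in probability. Otherwise, the distance from $\theta_i$ to $\{0,\theta_*\}$ tends to zero in probability.*

**Table 1 | Phases of the unweighted frontier.**

| Inaccuracy | Frontier | Networks that attain it |
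|---|---|---|
| $\eta\le\eta_1$ | $\Phi(\sigma)$ | A windmill |
| $\eta_1<\eta<\eta_2$ | Linear, then $\Phi(\sigma)$ | A windmill, with a chain of cliques if $\sigma<\sigma_*$ |
| $\eta\ge\eta_2$ | $\sigma\ln(1+\eta)$ | A complete bipartite network and a chain of cliques |

The human average $\eta=0.80$ [1] lies well inside the last phase, where the frontier is $0.85\,\sigma$ bits. An optimal network may contain both hubs and modules. By Theorem 2(b), however, almost every non-hub has either almost only hubs as neighbors or almost none. Attaching hubs to modules is expensive. At $\sigma=1/2$, a windmill has a divergence of $0.78$ bits, whereas the optimum is $0.42$ bits. As $\sigma\to0$, the ratio between the two approaches $3.4$.

## Edge weights favor core–periphery structure

Weights allow a walk to linger among a few hubs, which lowers the frontier. With $\theta=\sigma/(2-\sigma)$, define

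$$F_w(\sigma)=\ln(1+\eta\theta)+(1-\sigma)\ln\frac{1-\theta}{1-\theta+\eta\theta},\qquad F_w(1)=\ln(1+\eta).$$

**Theorem 3.** *Let $0<\eta<1$. Consider a weighted undirected network with $N$ nodes whose underlying graph has core number $\kappa$, and put $\sigma_w=\max\{0,\,2(S-\ln4\kappa)/\ln N\}$. Then $\sigma_w\le1$ and*

$$D\ \ge\ F_w(\sigma_w)-\frac{2\eta\ln(\kappa+1)}{(1-\eta)^2\ln N}.$$

*For every $\sigma_0\in[0,1]$ there are connected weighted networks with $\kappa=N^{o(1)}$, $\sigma_w\to\sigma_0$ and $D\to F_w(\sigma_0)$. They consist of a small complete core and a periphery with no internal edges.*

For small $\sigma$ the cost is now quadratic, $F_w\approx\eta\sigma^2/4$. At $\sigma=1/2$ and $\eta=0.8$ it is only $0.10$ bits.

## Conclusions and outlook

Within this model, hierarchical networks are asymptotically optimal for accurate observers. At the measured human inaccuracy they are not, in the precise sense of Theorem 2(b). This suggests that the hierarchy seen in real communication systems also reflects pressures other than entropy and divergence.

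The results are asymptotic. They resolve entropy gains of order $\Lambda$, and the error $6/\Lambda$ is too large to constrain the real networks of ref. 1. We have not determined the frontier for directed networks, for other memory kernels, or for weighted networks with polynomially large cores.

## Methods

**Networks.** A network has finitely many nodes and symmetric weights $w_{ij}\ge0$, with $w_{ii}=0$, $\sum_{ij}w_{ij}=1$ and $\pi_i=\sum_jw_{ij}>0$. Its transition matrix is $P_{ij}=w_{ij}/\pi_i$. In an unweighted network, $w_{ij}=1/2E$ on edges and $\pi_i=k_i/2E$, where $k_i$ is the degree. Brackets $\langle\cdot\rangle$ denote averages over ordered adjacent pairs $i\sim j$ with weights $w_{ij}$. Then

$$S=-\langle\ln P_{ij}\rangle,\qquad D=-\langle\ln r_{ij}\rangle,\qquad r_{ij}=\hat P_{ij}/P_{ij}.$$

The ratio $r_{ij}$ is symmetric and at least $1-\eta$. The matrix $\hat P$ is stochastic, preserves $\pi$, and satisfies $\hat P=(1-\eta)P+\eta\hat PP$.

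**Core number.** Repeatedly deleting a node of minimum degree orients the edges so that each node has at most $\kappa$ outgoing edges. Hence any $n$ nodes span at most $\kappa n$ edges. Also, for every $f\ge0$,

$$\sum_{i\sim j}\min(f_i,f_j)\le2\kappa\sum_if_i. \tag{1}$$

Finally, $2E\ge\kappa(\kappa+1)$, so $\Lambda>0$.

---

# Supplementary Information

## 1. Introduction

Section 2 discusses earlier work, and Section 3 describes $F$. Sections 4 and 5 bound the entropy and the divergence in terms of the edges that cross a degree threshold. Averaging over the threshold proves Theorem 1(a). Section 6 constructs and characterizes optimal networks. Section 7 treats weights.

## 2. Previous work

Ref. 1 proves the upper bound $D\le-\ln(1-\eta)$ and approximates $S$ and $D$ in several random ensembles. Ref. 3 extends its small-$\eta$ expansion to directed networks. Ref. 4 reports empirical relations between $S$ and $D$ across encodings of music. Ref. 5 finds numerically that emphasizing edges within modules helps an observer learn a fixed target. We know of no earlier lower bound on $D$ in terms of $S$.

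Our windmills are the core–satellite graphs of Estrada and Benzi [7] with the edges inside the core removed. That hubs attached to low-degree nodes must have low clustering is well known [8]. Inequality (1) is due in essence to Chiba and Nishizeki [9]. The equilibrium potential used below is classical [10], and our truncation of degree-normalized probabilities is in the spirit of refs. 11 and 12.

## 3. Shape of the frontier

Differentiation gives $c''=A-B$, where

$$A=\frac{2\eta(2+\eta\theta)}{(1+\eta\theta)^2},\qquad B=\frac{\nu(2+\nu+\nu\theta)}{(1+\nu\theta)^2}.$$

With $x=\theta+1/\nu$ and $y=x+1/\eta$,

$$\frac{d}{d\theta}\ln\frac AB=\frac2{x(x+1)}-\frac1{y(y+1)}>0.$$

Thus $c''$ changes sign at most once, from negative to positive. Since $c(0)=0$ and $(\theta c'-c)'=\theta c''$, the ratio $c/\theta$ strictly decreases up to a unique $\theta_*$ and strictly increases afterwards. The convex envelope $\bar c$ of $c$ is therefore linear on $[0,\theta_*]$. Beyond $\theta_*$ it equals $c$ and is strictly convex.

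We have $\theta_*=0$ exactly when $c''(0)\ge0$, which reads $4\eta^2-7\eta+2\ge0$. We have $\theta_*=1$ exactly when

$$c'(1)-c(1)=\frac{2\eta}{1+\eta}+\ln(1-\eta)\le0.$$

This expression is concave in $\eta$, vanishes with positive slope at $0$, and is negative at $1/2$. So it has a unique positive root $\eta_2<1/2$.

The map $g\mapsto(1-\sigma/2)\,g(\sigma/(2-\sigma))$ preserves order and is a bijection on affine functions. It therefore commutes with taking convex envelopes:

$$F(\sigma)=\Big(1-\frac\sigma2\Big)\,\bar c\Big(\frac{\sigma}{2-\sigma}\Big). \tag{2}$$

This proves Theorem 2(a).

We record two bounds on slopes. Since $\frac{2\eta}{1+\eta}-\eta\le3-2\sqrt2$,

$$\bar c\,'(1)=\max\{c(1),c'(1)\}\le2\ln(1+\eta)+3-2\sqrt2. \tag{3}$$

Consequently $F'(1)=\bar c\,'(1)-\ln(1+\eta)<1$. Also $F'(0)=\frac12\min(c/\theta)>0$. So $F$ is strictly increasing and 1-Lipschitz.

## 4. Entropy across a degree threshold

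Networks in Sections 4–6 are unweighted. For a threshold $\tau$, let $H=\{i:k_i>\tau\}$ and let $L$ be its complement. Let $s(\tau)$ be the fraction of edges between $H$ and $L$, and $a(\tau)$ the fraction inside $H$. We average over $\tau\in[\kappa,2E/\kappa]$ with $\ln\tau$ uniform. This interval has logarithmic length $2\Lambda$. Let $\bar s$ be the average of $s$.

**Lemma 1.** *$S\le\ln\sqrt{2E}$, and $\bar s\ge\sigma-(\ln4)/\Lambda$.*

*Proof.* We have $S=\frac12\langle\ln k_ik_j\rangle$ and $\langle k_ik_j\rangle\le(\sum_ik_i)^2/2E=2E$. Jensen's inequality gives the first claim.

Let $\tilde k_i$ be the point of $[\kappa,2E/\kappa]$ nearest to $k_i$. For an edge with $k_i\le k_j$, put $Z=\max\{\kappa,\ k_i,\ \kappa k_ik_j/2E\}$. Then $\tilde k_i\le Z$ and $k_ik_j/\tilde k_j\le Z$, so

$$k_ik_j\le Z^2\,\tilde k_j/\tilde k_i.$$

By (1), $\langle Z\rangle\le\kappa+2\kappa+\kappa$. Moreover $\langle|\ln\tilde k_i-\ln\tilde k_j|\rangle=\int s\,d\ln\tau=2\Lambda\bar s$. Jensen's inequality now gives $S\le\ln4\kappa+\Lambda\bar s$. ∎

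## 5. KL divergence across a degree threshold

### 5.1 Hitting the hubs

Fix $\tau$. Let $T\ge0$ be the first time that the walk is in $H$, with $\eta^\infty=0$, and define

$$\phi_i=\mathbb E_i\,\eta^T,\qquad \psi=P\phi,\qquad v=\frac{(I-\eta P)\phi}{1-\eta}.$$

Then $0\le\phi,\psi\le1$, with $\phi=1$ on $H$ and $\phi=\eta\psi$ on $L$. Thus $v$ vanishes on $L$, is at least $1$ on $H$, and satisfies $\hat Pv=\psi$. Put $\theta_i=\sum_{h\in H}P_{ih}$. For $i\in L$ and $h\in H$,

$$\psi_i=\theta_i+\eta\sum_{j\in L}P_{ij}\psi_j,\qquad v_h=\theta_h+\sum_{j\in L}P_{hj}V_j,\qquad\text{where } V_j=\frac{1-\eta^2\psi_j}{1-\eta}. \tag{4}$$

### 5.2 Reduction to a sum over nodes

**Lemma 2.** *For each $i\in L$, choose numbers with $0<\lambda_i'\le2\lambda_i\le2$ and $1\le W_i\le\min(V_i,e)$. Put*

$$J_i=2\theta_i\big(1+\ln(\lambda_iW_i)\big)+(1-\theta_i)(1+\ln\lambda_i')-\lambda_i'-(2\lambda_i-\lambda_i')\psi_i .$$

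*Then $D+\delta(\tau)\ge\sum_{i\in L}\pi_iJ_i$, where*

$$\delta(\tau)=2\sum_j\pi_j\min\Big(\frac{k_j}\tau,\frac\tau{k_j}\Big)+a\Big(2+\ln\frac1a\Big).$$

*Proof.* Fix $i\in L$ and define the row vector

$$\mu_j=\min\Big\{\hat P_{ij},\ \frac{k_j}{\tau k_i}\Big\}.$$

Both vectors in the minimum satisfy $u\ge\eta uP$ entrywise, so $\mu$ does too. Put $\alpha=\mu v$. Then

$$\alpha\le(\hat Pv)_i=\psi_i,\qquad \alpha=\frac{\mu(I-\eta P)\phi}{1-\eta}\le\frac{\mu(I-\eta P)\mathbf 1}{1-\eta}=\sum_j\mu_j .$$

The second bound gives $\sum_j(\hat P_{ij}-\mu_j)\le1-\alpha$. Therefore

$$\sum_{j\in L,\ j\sim i}\hat P_{ij}\le1-\alpha+\sum_{j\in L}P_{ij}\frac{k_j}\tau .$$

We use the elementary inequality $p\ln(p/q)\ge p(1+\ln\lambda)-\lambda q$, valid for all $\lambda>0$. On the edges from $i$ into $L$ it gives

$$\sum_{j\in L}P_{ij}\ln\frac{P_{ij}}{\hat P_{ij}}\ge(1-\theta_i)(1+\ln\lambda_i')-\lambda_i'(1-\alpha)-2\sum_{j\in L}P_{ij}\frac{k_j}\tau. \tag{5}$$

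For a neighbor $h\in H$, the definition of $\mu$ gives $P_{ih}\ln(\hat P_{ih}/\mu_h)\le\hat P_{ih}\tau/k_h$. Applying the elementary inequality with $q=\mu_hv_h$, we obtain

$$\sum_{h\in H}P_{ih}\ln\frac{P_{ih}}{\hat P_{ih}}\ge\sum_{h\in H}P_{ih}\ln v_h+\theta_i(1+\ln\lambda_i)-\lambda_i\alpha-\sum_{h\in H}\hat P_{ih}\frac\tau{k_h}. \tag{6}$$

Because $r_{ij}$ is symmetric, transitions from $H$ to $L$ contribute as much to $D$ as those from $L$ to $H$. We therefore add (5) to twice (6). The coefficient of $\alpha$ is $-(2\lambda_i-\lambda_i')\le0$, so we may replace $\alpha$ by $\psi_i$.

Now multiply by $\pi_i$ and sum over $L$. Since $P$ and $\hat P$ preserve $\pi$, the last terms of (5) and (6) lose at most the first term of $\delta$.

To treat $\ln v_h$, put $y_h=\sum_{j\in L}P_{hj}\ln W_j\in[0,1]$. By (4) and concavity, $\ln v_h\ge y_h$. Hence

$$\sum_{i\in L,\,h\in H}w_{ih}\ln v_h\ge\sum_{h\in H}\pi_h(1-\theta_h)y_h\ge\sum_{j\in L}\pi_j\theta_j\ln W_j-a.$$

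Finally, the log-sum inequality shows that transitions inside $H$ contribute at least $a\ln a$. Collecting terms proves the lemma. ∎

Let $\ell$ be any tangent line to $\bar c$, taken one-sided at the endpoints. In the next two subsections we choose the parameters of Lemma 2, independently of $\ell$, so that

$$\sum_{i\in L}\pi_i\big(J_i-\ell(\theta_i)\big)\ge0. \tag{7}$$

### 5.3 Accurate observers: $\eta\le1/2$

Choose

$$t_i=\frac{(1-\eta)\psi_i}{1-\eta\psi_i}\in[0,1],\qquad\lambda_i'=1+\nu t_i=\frac1{1-\eta\psi_i},\qquad\lambda_i=(1-\eta)\lambda_i',\qquad W_i=V_i .$$

These choices are admissible because $\eta\le1/2$. They satisfy $\lambda_i\psi_i=t_i$, $\lambda_i'(1-\psi_i)=1-t_i$ and $\lambda_iW_i=1+\eta t_i$. Substitution gives

$$J_i=c(t_i)+(\theta_i-t_i)\big[1+2\ln(1+\eta t_i)-\ln(1+\nu t_i)\big].$$

By (4),

$$\theta_i-t_i=\eta(1+\nu t_i)\sum_{j\in L}P_{ij}(\psi_i-\psi_j). \tag{8}$$

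Let $\beta$ be the slope of $\ell$, and define

$$U(t)=(1+\nu t)\big[1+2\ln(1+\eta t)-\ln(1+\nu t)-\beta\big].$$

Using (8) and the symmetry of $w$, we find

$$\sum_{i\in L}\pi_i\big(J_i-\ell(\theta_i)\big)=\sum_{i\in L}\pi_i\,(c-\ell)(t_i)+\frac\eta2\sum_{i,j\in L}w_{ij}\big(U(t_i)-U(t_j)\big)(\psi_i-\psi_j). \tag{9}$$

The first sum is nonnegative because $\ell\le\bar c\le c$. For the second,

$$\frac{U'(t)}\nu=\ln\frac{(1+\eta t)^2}{1+\nu t}+2(1-\eta)\frac{1+\nu t}{1+\eta t}-\beta\ \ge\ 1-\beta,$$

since $\eta\le\nu\le2\eta$. By (3), $\beta\le2\ln\frac32+3-2\sqrt2<0.99$. Thus $U$ is increasing. As $t_i$ increases with $\psi_i$, every term of the second sum is nonnegative, and (7) follows.

### 5.4 Inaccurate observers: $\eta>1/2$

Here $\ell(\theta)=\bar c(\theta)=2\theta\ln(1+\eta)$. Put $\epsilon_i=1-\theta_i$ and choose

$$\lambda_i'=2\lambda_i=1+\theta_i,\qquad W_i=(1+\eta)(1+z_i),\qquad z_i=\frac1{12}\sum_{j\in L}P_{ij}(2+\epsilon_j).$$

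Since $z_i\le\epsilon_i/4$, we have $W_i\le2.5<e$. To check that $W_i\le V_i$, rewrite (4) as

$$1-\psi_i=\sum_{j\in L}P_{ij}(1-\eta\psi_j).$$

This gives $1-\psi_j\ge(1-\eta)\epsilon_j$, and hence $1-\eta\psi_j\ge(1-\eta)(1+\eta\epsilon_j)$. Therefore

$$\frac{V_i}{1+\eta}=1+\frac{\eta^2(1-\psi_i)}{1-\eta^2}\ge1+\frac{\eta^2}{1+\eta}\sum_{j\in L}P_{ij}(1+\eta\epsilon_j)\ge1+z_i .$$

With these choices,

$$J_i-\ell(\theta_i)=2\theta_i\ln(1+z_i)-\chi(\theta_i),\qquad\chi(\theta)=2\theta\ln2-(1+\theta)\ln(1+\theta).$$

We have $\ln(1+z_i)\ge z_i(1-\epsilon_i/8)$. The function $g(\epsilon)=(1-\epsilon)(1-\epsilon/8)$ is decreasing, so the symmetry of $w$ gives $\sum_{i,j\in L}w_{ij}\,g(\epsilon_i)(\epsilon_j-\epsilon_i)\ge0$. It follows that

$$\sum_{i\in L}2\pi_i\theta_i\ln(1+z_i)\ge\frac16\sum_{i,j\in L}w_{ij}\,g(\epsilon_i)(2+\epsilon_j)\ge\sum_{i\in L}\pi_i\theta_i\epsilon_i\,\frac{(8-\epsilon_i)(2+\epsilon_i)}{48}.$$

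The last factor is concave in $\epsilon_i$, with endpoint values $1/3$ and $7/16$. On the other hand, expanding in $\epsilon=1-\theta$ gives

$$\frac{\chi(\theta)}{\theta\epsilon}=\sum_{n\ge2}\frac{2^{1-n}}{n(n-1)}\,(1+\epsilon+\dots+\epsilon^{n-2}).$$

This is convex, with endpoint values $1-\ln2<0.307$ and $2\ln2-1<0.387$. The difference between the two functions is concave and exceeds $1/40$ at both endpoints. We conclude that

$$\sum_{i\in L}\pi_i\big(J_i-\ell(\theta_i)\big)\ge\frac1{40}\sum_{i\in L}\pi_i\theta_i(1-\theta_i), \tag{10}$$

which proves (7).

### 5.5 Averaging over the threshold

We have $\sum_{i\in L}\pi_i\theta_i=s/2$ and $\pi(L)=1-a-s/2$. If $s>0$, take $\ell$ tangent at $s/(2\pi(L))$. Lemma 2 and (7) give

$$D+\delta(\tau)\ge\pi(L)\,\bar c\Big(\frac{s}{2\pi(L)}\Big)\ge F(s(\tau)). \tag{11}$$

The last step uses (2) and the fact that $\bar c(\theta)/\theta$ is nondecreasing. If $s=0$, then $D+\delta\ge F(s)$ is trivial.

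The first term of $\delta$ integrates to at most $4$ against $d\ln\tau$. Since $|H|\le2E/\tau$, we have $a\le\min(1,2\kappa/\tau)$. The second term of $\delta$ increases with $a$, so its integral over $\tau\ge\kappa$ is at most

$$2\ln2+\int_0^\infty(2+u)e^{-u}\,du=2\ln2+3.$$

The average of $\delta$ is thus below $4.2/\Lambda$. Since $F$ is convex, increasing and 1-Lipschitz, Lemma 1 gives

$$D\ge F(\bar s)-\frac{4.2}\Lambda\ge F(\sigma)-\frac{4.2+\ln4}\Lambda\ge F(\sigma)-\frac6\Lambda .$$

This proves Theorem 1(a). ∎

## 6. Optimal unweighted networks

### 6.1 Construction

Take a windmill with $n_H$ hubs and $n$ cliques of size $m$. Clique nodes have degree $k=n_H+m-1$, and $\theta=n_H/k$. Hubs have degree $nm$, which we take much larger than $k$. The core number is $k$, and a fraction $2\theta/(1+\theta)$ of the edges meet hubs.

Let $y$ be the mass that a clique node's row of $\hat P$ places on the hubs. The recursion for $\hat P$ gives $y=(1-\eta)\theta+\eta\theta(1-y)$. By symmetry, every hub edge therefore has $r=1/(1+\eta\theta)$.

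The restriction of $P$ to one clique has eigenvalues $1-\theta$ and $-1/k$. Walks that stay inside the clique consequently contribute

$$\frac1{(1+\nu\theta)(1+\eta/k)}$$

to $r$ on a clique edge. Walks that visit a hub are spread evenly over all $nm$ clique nodes, and contribute at most $k/(nm)$. Hence $D\to\Phi(2\theta/(1+\theta))$ as $k\to\infty$ and $nm/k\to\infty$. The same eigenvalue calculation with $\theta=0$ gives $r=1/(1+\eta/k)$ for an isolated clique on $k+1$ nodes.

Given $\sigma_0>0$, put $\sigma_1=\max(\sigma_0,\sigma_*)$ and $q=\sigma_0/\sigma_1$, so that $F(\sigma_0)=q\,\Phi(\sigma_1)$. Place $(q+o(1))M$ edges in a windmill with $n_H=\lceil k\sigma_1/(2-\sigma_1)\rceil$. Place $(1-q+o(1))M$ edges in isolated cliques on $k+1$ nodes. This is possible because $k^2=o(M)$. For $\sigma_0=0$, use cliques alone.

Join the components in a chain by edges with distinct endpoints. The core number rises by at most one. The new edges form a vanishing fraction of all edges and have $r\ge1-\eta$. For the old edges, note that

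$$r_{ij}=(1-\eta)\sum_{\text{walks from }i\text{ to }j}\ \ \prod_{\text{interior visits }u}\frac\eta{k_u}.$$

Each degree grows by a factor of at most $1+1/k$. So $r_{ij}/(1-\eta)$ is at least its value before joining, evaluated at inaccuracy $\eta k/(k+1)$. It follows that $\limsup D\le F(\sigma_0)$.

Finally, $k_ik_j$ is of order $E$ on hub edges and of order $k^2$ on all other edges. Thus $\sigma\to q\sigma_1=\sigma_0$. Together with Theorem 1(a), this proves Theorem 1(b). ∎

### 6.2 Necessity of the structure

Take a sequence as in Theorem 2(b), and draw $\tau$ as in Section 4. Then $\delta(\tau)\to0$ in mean. Since $F$ is strictly increasing, (11) gives $s(\tau)\le\sigma_0+o(1)$ in probability. Lemma 1 gives $\bar s\ge\sigma_0-o(1)$. Hence $s(\tau)\to\sigma_0$ in probability.

The value $\sqrt{2E}$ is the logarithmic midpoint of the range of $\tau$. We can therefore choose thresholds $\tau_-<\sqrt{2E}<\tau_+$ at which $\delta\to0$ and $s\to\sigma_0$. At both thresholds, $\pi(H)=a+s/2\to\sigma_0/2$. Nodes with degrees between them carry vanishing stationary mass, so it suffices to prove the claim with hubs defined by $\tau_-$.

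Let $\ell$ be tangent to $\bar c$ at $\theta_0=\sigma_0/(2-\sigma_0)$. Then $\sum_{i\in L}\pi_i\ell(\theta_i)\to F(\sigma_0)$. By Lemma 2, the left side of (7) tends to zero.

If $\eta>1/2$, the claim follows from (10). If $\eta\le1/2$, both sums in (9) tend to zero. The derivatives $U'$ and $dt/d\psi$ are bounded below by positive constants, so $\sum_{i,j\in L}w_{ij}(\psi_i-\psi_j)^2\to0$. By (8), $\theta_i-t_i\to0$ in mean. The first sum in (9) forces $t_i$ toward the set where $c=\ell$. By Section 3, this set is $\{\theta_0\}$ if $\theta_0>\theta_*$, and $\{0,\theta_*\}$ otherwise. This proves Theorem 2(b). ∎

## 7. Weighted networks

Now put $H=\{i:\pi_i>\tau\}$, with $\ln\tau$ uniform on $[-\ln N,0]$. Let $s=2p$ be the total weight crossing between $H$ and $L$, and let $\bar s$ be its average. The definitions and identities of Section 5.1 remain valid.

### 7.1 Entropy

Let $\tilde\pi_i=\max(\pi_i,1/N)$, so that $\sum_i\tilde\pi_i\le2$. By (1) and Jensen's inequality,

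$$S\le\Big\langle\ln\frac{\min(\tilde\pi_i,\tilde\pi_j)}{w_{ij}}\Big\rangle+\frac12\Big\langle\Big|\ln\frac{\tilde\pi_i}{\tilde\pi_j}\Big|\Big\rangle\le\ln4\kappa+\frac{\bar s}2\ln N.$$

Hence $\sigma_w\le\bar s\le1$.

### 7.2 Walks through hubs

For $i,j\in L$, write $\hat P_{ij}=\hat P^0_{ij}+\hat P^1_{ij}$, where $\hat P^0$ counts the walks that avoid $H$. Then $\sum_{j\in L}\hat P^0_{ij}=1-\psi_i$ and $\hat P^0_{ij}\ge(1-\eta)P_{ij}$. Splitting each remaining walk at a visit to $H$ and using reversibility gives

$$\pi_i\hat P^1_{ij}\le\frac\eta{1-\eta}\sum_{h\in H}\pi_h\hat P_{hi}\hat P_{hj}.$$

Replacing $\hat P$ by $\hat P^0$ on the edges inside $L$ therefore raises $D$ by at most

$$\delta_w(\tau)=\frac\eta{(1-\eta)^2}\sum_{h\in H}\pi_h\sum_{i,j\in L,\ i\sim j}\hat P_{hi}\hat P_{hj}.$$

A triple $(h,i,j)$ contributes only when $\pi_j\le\tau<\pi_h$. This range has logarithmic length at most $\ln(1/\hat P_{hj})$, because $\pi_h\hat P_{hj}\le\pi_j$. Orient the edges as in Methods. Over the at most $\kappa$ out-neighbors $j$ of a node $i$, the sum of $\hat P_{hj}\ln(1/\hat P_{hj})$ is at most $\ln(\kappa+1)$. Counting both directions of each edge,

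$$\int\delta_w\,d\ln\tau\le\frac{2\eta\ln(\kappa+1)}{(1-\eta)^2}. \tag{12}$$

### 7.3 Divergence across the threshold

We show that $D+\delta_w\ge F_w(s)$. This is trivial if $p=0$, so assume $p>0$. Define

$$x=\sum_{i\in L,\,h\in H}\pi_i\hat P_{ih},\qquad \Psi=\sum_{i\in L}\pi_i\psi_i=p+u.$$

Apply the log-sum inequality separately to crossing and non-crossing edges:

$$D+\delta_w\ge\mathcal J(x,u):=2p\ln\frac px+(1-2p)\ln\frac{1-2p}{1-p-x-u}.$$

The operator $R=(1-\eta)(I-\eta P)^{-1}=(1-\eta)I+\eta\hat P$ is positive definite for the inner product $(f,g)=\sum_i\pi_if_ig_i$. Since $Rv=\phi$,

$$(\mathbf 1_H,Rv)=\pi(H),\qquad(v,Rv)=\pi(H)+\eta\Psi,\qquad(\mathbf 1_H,R\mathbf 1_H)=\pi(H)-\eta x.$$

The Cauchy–Schwarz inequality then gives $1/x\ge1/\Psi+\eta/\pi(H)$.

If $b$ is the weight inside $L$, then (4) gives $0\le u\le\eta b$. As $\pi(H)=1-p-b$, we obtain

$$x\le X(u):=\Big(\frac1{p+u}+\frac\eta{1-p-u/\eta}\Big)^{-1}.$$

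Put $\theta=p/(1-p)$ and $y=1+\eta\theta$. Then $X(0)=p/y$ and $\mathcal J(X(0),0)=F_w(s)$. If $p=1/2$, then $u=0$ and we are done.

Otherwise, $X$ is concave with $X'(0)=(1-\theta^2)/y^2$, and $\mathcal J$ is convex. At $(X(0),0)$, its partial derivatives are

$$\mathcal J_u=\frac{(1-\theta)y}{y-\theta}\le1,\qquad\mathcal J_x=\mathcal J_u-2y<0.$$

It follows that

$$\mathcal J(x,u)-F_w(s)\ge\big(\mathcal J_u+\mathcal J_xX'(0)\big)u=\frac{(1-\theta)(1+\theta-y)^2}{y(y-\theta)}\,u\ge0.$$

It remains to average over $\tau$. The function

$$(1+\theta)F_w=(1+\theta)\ln(1+\eta\theta)+(1-\theta)\ln\frac{1-\theta}{1-\theta+\eta\theta}$$

is a sum of two convex functions of $\theta$, and has zero value and slope at $\theta=0$. By the transformation in Section 3, $F_w$ is convex and nondecreasing in $\sigma$. Jensen's inequality, Section 7.1 and (12) give the lower bound in Theorem 3.

### 7.4 Construction

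Let $0<\sigma_0<1$. Take a complete core on $n_H=\lceil\ln N\rceil$ nodes, and join every other node to the entire core. Spread weight $\sigma_0$ uniformly over the core–periphery edges and weight $1-\sigma_0$ uniformly over the core edges. Then $\kappa=n_H$ and $S=\frac{\sigma_0}2\ln N+O(\ln n_H)$.

The walk leaves the core with probability $\theta=\sigma_0/(2-\sigma_0)$ and returns at once. As in Section 6.1, a core node's row of $\hat P$ has mass $\theta/(1+\eta\theta)$ on the periphery. So core–periphery edges have $r=1/(1+\eta\theta)$. Diagonal entries of $\hat P$ in the core are at most $1/(n_H-1)$, so core edges have

$$r\to\frac{1-\theta+\eta\theta}{(1-\theta)(1+\eta\theta)}.$$

Thus $D\to F_w(\sigma_0)$. The endpoints $\sigma_0=0,1$ follow by continuity and a diagonal sequence. This completes the proof of Theorem 3. ∎

## References

1. Lynn, C. W., Papadopoulos, L., Kahn, A. E. & Bassett, D. S. Human information processing in complex networks. *Nat. Phys.* **16**, 965–973 (2020). arXiv:1906.00926.
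2. Dayan, P. Improving generalization for temporal difference learning: the successor representation. *Neural Comput.* **5**, 613–624 (1993).
3. Kulkarni, S., David, S. U., Lynn, C. W. & Bassett, D. S. Information content of note transitions in the music of J. S. Bach. arXiv:2301.00783.
4. Bono Rosselló, L., Jankowski, R., Bersini, H., Boguñá, M. & Serrano, M. Á. Trade-offs between structural richness and perceptual robustness in music network representations. arXiv:2509.14053.
5. Qian, W. *et al.* Optimizing the human learnability of abstract network representations. arXiv:2111.12236.
6. Ravasz, E. & Barabási, A.-L. Hierarchical organization in complex networks. *Phys. Rev. E* **67**, 026112 (2003).
7. Estrada, E. & Benzi, M. Core-satellite graphs: clustering, assortativity and spectral properties. arXiv:1510.07954.
8. Soffer, S. N. & Vázquez, A. Network clustering coefficient without degree-correlation biases. *Phys. Rev. E* **71**, 057101 (2005).
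9. Chiba, N. & Nishizeki, T. Arboricity and subgraph listing algorithms. *SIAM J. Comput.* **14**, 210–223 (1985).
10. Lyons, R. & Peres, Y. *Probability on Trees and Networks* (Cambridge Univ. Press, 2016).
11. Lovász, L. & Simonovits, M. Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms* **4**, 359–412 (1993).
12. Andersen, R., Chung, F. & Lang, K. Local graph partitioning using PageRank vectors. *Proc. FOCS*, 475–486 (2006).
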